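# Exact subproblems versus approximate projections for strongly monotone variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider variational inequalities whose feasible set is the intersection of a large family of convex sets. An approximate projection method uses one constraint per iteration and then discards it. The classical alternative, outer approximation, keeps all constraints met so far and solves the relaxed problem exactly. With sampled constraints, this is the scenario approach. For strongly convex minimization, both strategies have a dimension-free rate of order $1/k$. We prove that for a $\mu$-strongly monotone, $L$-Lipschitz operator, the worst-case dimension-free rate of outer approximation is of order exactly
$$k^{-\theta},\qquad \theta=\frac{2}{\pi}\arcsin\frac{\mu}{L}.$$
Thus the condition number $\kappa=L/\mu$ enters the exponent. We establish upper and lower bounds with this exponent for the most violated constraint control, for the scenario approach, and for simplicial decomposition. We also construct an affine problem in dimension $O(\kappa^3)$ on which outer approximation needs more than $2^{\kappa}$ iterations to reduce the error below a quarter of its initial value, whereas the approximate projection method needs $O(\kappa^4)$, even with a sampled operator. The main tool is a sharp substitute for the Pythagorean inequality, valid for solutions of variational inequalities on nested sets.

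**Key words:** Variational inequalities, outer approximation, scenario approach, approximate projections, convergence rate

**Mathematical Subject Classification:** 90C33, 90C15, 65K15.

## 1 Introduction

Let $X\subset\mathbb R^n$ be nonempty, closed and convex, and let $T:\mathbb R^n\to\mathbb R^n$. A point $x^*\in X$ solves the variational inequality $\mathrm{VI}(T,X)$ if
$$\langle T(x^*),x-x^*\rangle\ge 0\qquad\text{for all }x\in X. \tag{1}$$
In the stochastic version, $T(x)=\mathbb E[F(v,x)]$ is accessible only through samples of $v$. We are interested in feasible sets of the form
$$X=X_1\cap\dots\cap X_m, \tag{2}$$
where the $X_i$ are closed and convex, and $m$ is so large that they must be visited one at a time. The order of the visits is given by a control sequence $\{\omega_k\}$.

Iusem, Jofré and Thompson [6, 7] treat this situation by projecting, at iteration $k$, onto $X_{\omega_k}$ alone. They describe approximate projections as a trade-off, in which cheaper iterations are paid for by slower convergence. To measure this price, it is natural to compare with a method that also sees one new constraint per iteration but economizes on nothing else. Such a method knows $T$, stores all constraints, and solves each relaxed problem exactly. We determine its convergence rate, and find that it can be exponentially *slower* than the cheap method.

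### 1.1 Methods with exact subproblems

In the *outer approximation* method, also called constraint generation, $x^k$ solves
$$\mathrm{VI}(T,X_{\omega_0}\cap\dots\cap X_{\omega_{k-1}}).$$
Usually $\omega_k$ is a constraint most violated at $x^k$. Asymptotic convergence of schemes of this type is proved in [1, 4].

When the $\omega_k$ are independent samples, the same method is the *scenario approach* of Calafiore and Campi [2], extended to variational inequalities by Paccagnan and Campi [13]. Its a priori feasibility guarantees require a sample size proportional to the dimension. Dimension-free guarantees for structured constraints are given in [10].

The inner counterpart is *simplicial decomposition*, used by Lawphongpanich and Hearn [11] for asymmetric traffic equilibria. It solves the variational inequality on the convex hull of the solutions of successive linear programs.

If $T$ is the gradient of a strongly convex function, the optimal values of the subproblems are monotone, and their increments dominate the squared steps. This leads to dimension-free rates of order $1/k$ (see [8] for inner approximation). A general operator has no objective value, and to our knowledge no dimension-free rate was known for any of the three methods under strong monotonicity and Lipschitz continuity.

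Exponential lower bounds are known for Kelley's cutting plane method ([12], Section 3.3) and for the double oracle method in zero-sum games [18]. Those examples are not strongly monotone. Similarly, sample average approximation of a convex objective can fail in high dimension, but strong convexity repairs it [14].

### 1.2 Stochastic approximation methods

Wang and Bertsekas [16] studied the iteration
$$x^{k+1}=\Pi_{X_{\omega_k}}\big(x^k-\alpha_kF(v^k,x^k)\big) \tag{3}$$
for strongly monotone operators, under the *linear regularity* condition
$$\mathrm d^2(x,X)\le\eta\max_{1\le i\le m}\mathrm d^2(x,X_i)\qquad\text{for all }x\in\mathbb R^n, \tag{4}$$
where $\eta\ge1$. The analysis was carried over to weakly sharp problems and, through Tikhonov regularization, to monotone problems in [6, 7]. Recent developments include [3, 15]. Under strong monotonicity, the mean squared error of (3) is $O(1/k)$, and the condition number affects only the constant.

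### 1.3 Our results

Let $T$ be $\mu$-strongly monotone and $L$-Lipschitz, and put
$$\kappa=\frac L\mu,\qquad \theta=\frac2\pi\arcsin\frac1\kappa,\qquad G=\|T(x^*)\|.$$
None of the constants below depends on $n$ or $m$.

a) Under (4) and the most violated constraint control, outer approximation satisfies $\|x^k-x^*\|^2=O(k^{-\theta})$. The exponent is optimal, even for affine operators, halfspace constraints and $\eta=2$ (Theorem 2).

b) In dimension $O(\kappa^3)$, the error of this method can remain at least a quarter of its initial value for $2^\kappa$ iterations (Theorem 3).

c) For the scenario approach with arbitrary convex constraints, the worst-case mean squared violation, averaged over the sample sizes $1,\dots,N$, lies between $\frac1{80}(G/\mu)^2N^{-\theta}$ and $30(G/\mu)^2N^{-\theta}$ (Theorem 4).

d) The best gap in $k$ iterations of simplicial decomposition is $O(k^{-\theta})$, and this exponent is optimal too (Theorem 5).

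In (a) and (d), the upper and lower bounds differ by a factor polynomial in $\kappa$. In (c) they differ by an absolute constant.

For example, if $\kappa=10$, halving the guaranteed distance to the solution multiplies the number of outer approximation iterations by $4^{1/\theta}>10^9$. For (3), the factor is $4$.

All the upper bounds come from Theorem 1: along the solutions of variational inequalities on $N$ nested sets, the sum of the squared steps is $O(N^{1-\theta})$. The closest earlier result is due to Feischl [5]. For Galerkin solutions of inf-sup stable *linear* equations on nested *subspaces*, he obtains a bound $O(N^{1-\delta})$ for some $\delta>0$, by means of LU factorizations. Under strong monotonicity, Theorem 1 allows nonlinear operators and convex sets, and it identifies the optimal exponent. Its proof tests the optimality conditions against a fractional difference of the sequence. The idea of pairing a monotone nonlinearity with such a convolution, and estimating in the frequency domain, goes back to Zames and Falb [17].

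The paper is organized as follows. Section 2 proves the inequality for nested sets and constructs the extremal examples. Sections 3 and 4 treat outer and inner approximation. Section 5 gives the comparison with (3).

### 1.4 Some preliminaries and notation

We write $\mathrm d(\cdot,C)$ for the Euclidean distance to $C$, $\Pi_C$ for the projection onto $C$, and $\mathrm i$ for the imaginary unit. We use two assumptions on the operator. Either one ensures that $\mathrm{VI}(T,C)$ has exactly one solution for every nonempty closed convex $C$.

**Assumption 1.** *$T=\nabla f+B$, where $f$ is differentiable and $\mu$-strongly convex, and $B$ is monotone and $\ell$-Lipschitz, with $\mu,\ell>0$.*

Under Assumption 1 we define
$$\gamma=\frac\ell\mu,\qquad\kappa=\sqrt{1+\gamma^2},\qquad\theta=\frac2\pi\arcsin\frac1\kappa\in(0,1). \tag{5}$$
Then $\gamma=\cot(\pi\theta/2)$ and $\kappa\le1/\theta\le\pi\kappa/2$.

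**Assumption 2.** *$T$ is $\mu$-strongly monotone and $L$-Lipschitz on $\mathbb R^n$, with $L>\mu>0$.*

Assumption 2 implies Assumption 1 with $f=\frac\mu2\|\cdot\|^2$ and $\ell^2=L^2-\mu^2$, as one sees by expanding $\|T(x)-T(y)-\mu(x-y)\|^2$. In this case (5) gives $\kappa=L/\mu$. Assumption 1 shows that the exponent depends only on the size of the non-gradient part relative to $\mu$, and that $\theta\to1$ as this part vanishes.

For $s\in(0,1)$, let $a_j(s)\in(0,1]$ be the coefficient of $\zeta^j$ in $(1-\zeta)^{-s}$. Put $c_k(s)=\sum_{j<k}a_j(s)$, with $c_0(s)=0$. We abbreviate
$$a_j=a_j(1-\theta),\qquad c_k=c_k(\theta).$$

**Lemma 1.** *For $k\ge1$ we have $k^s\le c_k(s)\le\frac87k^s$.*

*Proof.* The number $c_k(s)$ is the coefficient of $\zeta^{k-1}$ in $(1-\zeta)^{-1-s}$. Hence
$$c_k(s)=\prod_{j=1}^{k-1}\Big(1+\frac sj\Big)=\frac{\Gamma(k+s)}{\Gamma(k)\Gamma(1+s)}.$$
The lower bound follows from $1+s/j\ge(1+1/j)^s$. For the upper bound, log-convexity gives $\Gamma(k+s)\le k^s\Gamma(k)$, and $\Gamma>7/8$ on $[1,2]$. □

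**Lemma 2.** *Let $\{E_k\}_{k\ge1}$ be nonnegative and nonincreasing. If $E_1\le4A$ and $E_{2k}^2\le AE_kk^{-\theta}$ for all $k$, then $E_k\le8Ak^{-\theta}$ for all $k$.*

*Proof.* If $E_k\le4Ak^{-\theta}$, then $E_{2k}\le2Ak^{-\theta}\le4A(2k)^{-\theta}$. So $E_k\le4Ak^{-\theta}$ when $k$ is a power of $2$. Monotonicity gives the remaining cases. □

We also need the Johnson–Lindenstrauss lemma [9], in its standard form for inner products.

**Lemma 3.** *There is an absolute constant $C$ with the following property. Given $M\ge2$ vectors of norm at most $1$ in a Euclidean space and $\varepsilon\in(0,1/2)$, there is a linear map into $\mathbb R^d$, with $d\le C\varepsilon^{-2}\ln M$, which changes each of their inner products and squared norms by at most $\varepsilon$.*

Finally, for $0<|t|\le\pi$,
$$\rho(t):=|1-e^{\mathrm it}|=2\sin\frac{|t|}2,\qquad|\arg(1-e^{\mathrm it})|=\frac{\pi-|t|}2. \tag{6}$$

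## 2 Variational inequalities on nested sets

We call $x^0,\dots,x^N$ a *chain* if
$$\langle T(x^k),x^j-x^k\rangle\ge0\qquad\text{whenever }k<j. \tag{7}$$
If $Y_0\supset\dots\supset Y_N$ and $x^k$ solves $\mathrm{VI}(T,Y_k)$, then these points form a chain.

### 2.1 Preliminary results

Given a chain, we freeze $B$ at its last point and define
$$\Phi(x)=f(x)+\langle B(x^N),x\rangle,\qquad h_k=\Phi(x^N)-\Phi(x^k),$$
$$z_k=x^k-x^N,\qquad b_k=B(x^k)-B(x^N).$$

**Lemma 4.** *Under Assumption 1, the following hold for $0\le k<j\le N$.*

*i)* $\ \frac\mu2\|z_k-z_j\|^2+\langle b_k,z_k-z_j\rangle\le h_k-h_j$.

*ii)* $\ \frac\mu2\|z_k\|^2\le h_k\le\min\big\{\langle T(x^N),x^N-x^k\rangle,\ \|T(x^N)\|^2/(2\mu)\big\}$.

*iii)* $\ h_j\le\kappa^2h_k$.

*Proof.* We have $T(x^k)=\nabla\Phi(x^k)+b_k$. Strong convexity gives
$$\langle\nabla\Phi(x^k),x^j-x^k\rangle\le h_k-h_j-\tfrac\mu2\|z_k-z_j\|^2,$$
so (i) follows from (7).

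The lower bound in (ii) is (i) with $j=N$, since $\langle b_k,z_k\rangle\ge0$. As $\nabla\Phi(x^N)=T(x^N)$, strong convexity also gives $h_k\le-\langle T(x^N),z_k\rangle-\frac\mu2\|z_k\|^2$, which implies both upper bounds.

By (i), Young's inequality and (ii),
$$h_j\le h_k+\frac{\|b_k\|^2}{2\mu}\le h_k+\frac{\ell^2\|z_k\|^2}{2\mu}\le(1+\gamma^2)h_k.\qquad\square$$

### 2.2 The main inequality

When $B=0$, the inequalities in Lemma 4(i) with $j=k+1$ telescope. In general we must use all pairs $k<j$, with weights of order $(j-k)^{-1-\theta}$.

**Theorem 1.** *Under Assumption 1, every chain $x^0,\dots,x^N$ satisfies*
$$\sum_{k=0}^{N-1}\|x^{k+1}-x^k\|^2\le\frac{29}\mu N^{1-\theta}\max_kh_k\le15\,\frac{\|T(x^N)\|^2}{\mu^2}N^{1-\theta}. \tag{8}$$

*Proof.* Extend $z_k$, $b_k$ and $h_k$ by zero to all $k\in\mathbb Z$. Then $b_k=B(x^N+z_k)-B(x^N)$ for every $k$, and Lemma 4(i) holds for all integers $0\le k<j$.

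Define weights by $1-(1-\zeta)^\theta=\sum_{l\ge1}w_l\zeta^l$. They are positive and sum to $1$. Dividing this identity by $1-\zeta$ shows that $\sum_{l>j}w_l=a_j$.

For finitely supported sequences $y,z:\mathbb Z\to\mathbb R^n$, consider the bilinear form $D$ and its symmetric part $Q$:
$$D(y,z)=\sum_{k\in\mathbb Z}\sum_{l\ge1}w_l\langle y_k,z_k-z_{k+l}\rangle,$$
$$Q(y,z)=\frac12\sum_{k\in\mathbb Z}\sum_{l\ge1}w_l\langle y_k-y_{k+l},z_k-z_{k+l}\rangle.$$
Monotonicity and Lipschitz continuity of $B$, applied term by term, give
$$Q(b,z)\ge0,\qquad Q(b,b)\le\ell^2Q(z,z). \tag{9}$$
We estimate $\mu Q(z,z)+D(b,z)$ from both sides.

*Upper estimate.* Multiply Lemma 4(i) by $w_{j-k}$ and sum over $0\le k<j$. On the right we obtain
$$\sum_{j\ge0}h_j\Big(1-\sum_{l\le j}w_l\Big)=\sum_{j<N}a_jh_j.$$
On the left we obtain $\mu Q(z,z)+D(b,z)$, except for the terms of $\mu Q(z,z)$ with $k<0$. These missing terms add up to $\frac\mu2\sum_ja_j\|z_j\|^2$, which is at most $\sum_ja_jh_j$ by Lemma 4(ii). Therefore, by Lemma 1,
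$$\mu Q(z,z)+D(b,z)\le2\sum_{j<N}a_jh_j\le\frac{16}7N^{1-\theta}\max_kh_k. \tag{10}$$

*Lower estimate.* Let $\hat z(t)=\sum_kz_ke^{-\mathrm ikt}$ and $M(t)=(1-e^{\mathrm it})^\theta$. Below, $\int$ denotes the mean over $[-\pi,\pi]$. By Parseval's identity,
$$D(y,z)=\int M\,\hat y^*\hat z,\qquad Q(y,z)=\int(\operatorname{Re}M)\,\hat y^*\hat z.$$
Put $\varphi=\theta(\pi-|t|)/2$ and $\varphi_0=\theta\pi/2$. By (6),
$$\operatorname{Re}M=\rho^\theta\cos\varphi,\qquad|\operatorname{Im}M|=(\operatorname{Re}M)\tan\varphi.$$
Using Young's inequality, (9) and $\ell/\mu=\cot\varphi_0$, we get
$$\begin{aligned}|D(b,z)-Q(b,z)|&\le\int(\operatorname{Re}M)\tan\varphi\,\|\hat b\|\,\|\hat z\|\\&\le\frac\mu{2\ell^2}Q(b,b)+\frac{\ell^2}{2\mu}\int(\operatorname{Re}M)\tan^2\varphi\,\|\hat z\|^2\\&\le\frac\mu2Q(z,z)+\frac\mu2\int(\operatorname{Re}M)\frac{\tan^2\varphi}{\tan^2\varphi_0}\|\hat z\|^2.\end{aligned}$$
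Since $Q(b,z)\ge0$, it follows that
$$\mu Q(z,z)+D(b,z)\ge\frac\mu2\int\rho^\theta\cos\varphi\,\Big(1-\frac{\tan^2\varphi}{\tan^2\varphi_0}\Big)\|\hat z\|^2. \tag{11}$$
Now
$$\cos\varphi\,\Big(1-\frac{\tan^2\varphi}{\tan^2\varphi_0}\Big)=\frac{\sin(\varphi_0-\varphi)}{\sin\varphi_0}\cdot\frac{\sin(\varphi_0+\varphi)}{\sin\varphi_0\cos\varphi}.$$
The first factor is at least $|t|/\pi$, because $\varphi_0-\varphi=\varphi_0|t|/\pi$ and the sine is concave on $[0,\varphi_0]$. The second factor is at least $1$, by the addition formula. Moreover $|t|\ge\rho$, and $\rho^\theta\ge\rho/2$ because $\rho\le2$. Hence (11) yields
$$\mu Q(z,z)+D(b,z)\ge\frac\mu{4\pi}\int\rho^2\|\hat z\|^2=\frac\mu{4\pi}\sum_{k\in\mathbb Z}\|z_{k+1}-z_k\|^2. \tag{12}$$

The first inequality in (8) follows from (10), (12) and $64\pi/7<29$. The second follows from Lemma 4(ii). □

### 2.3 An extremal family

Multiplying $T$ by a positive constant changes no solution, so in all examples we take $\mu=1$. Fix $\kappa>1$, with $\gamma$ and $\theta$ as in (5). On $\mathbb R^{2d}$, let $J$ be the rotation $J(\xi,\upsilon)=(\upsilon,-\xi)$, where $\xi,\upsilon\in\mathbb R^d$.

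**Lemma 5.** *Let $U$ be the $m\times m$ matrix with $U_{ij}=a_{j-i}$ for $j\ge i$ and $U_{ij}=0$ for $j<i$. Then $\langle\lambda,U\lambda\rangle\ge\frac12\|\lambda\|^2$ for all $\lambda\in\mathbb R^m$, and there are unit vectors $p_1,\dots,p_m\in\mathbb R^{2m}$ such that*
$$\langle p_i,(I+\gamma J)p_j\rangle=U_{ij}\qquad\text{for all }i,j. \tag{13}$$

*Proof.* Put $s=1-\theta$. The function $g(t)=(1-e^{\mathrm it})^{-s}$ is integrable. Its Fourier coefficients are $a_l$ for $l\ge0$ and zero for $l<0$. So for $\lambda\in\mathbb C^m$,
$$\lambda^*U\lambda=\frac1{2\pi}\int_{-\pi}^\pi g(t)\Big|\sum_j\lambda_je^{-\mathrm ijt}\Big|^2dt. \tag{14}$$
Let $\chi=(\pi-|t|)/2$, so that $\cos\chi=\rho/2$. Concavity of $\ln\cos$ gives
$$\operatorname{Re}g=\rho^{-s}\cos(s\chi)\ge\rho^{-s}(\cos\chi)^s\ge\tfrac12.$$
This proves the first claim.

We also have $|\operatorname{Im}g|\le\tan(s\pi/2)\operatorname{Re}g=\gamma\operatorname{Re}g$. Write $U=P+K$, with $P$ symmetric and $K$ skew-symmetric. Then $\lambda^*P\lambda$ is real and $\lambda^*K\lambda$ is purely imaginary, so (14) gives $|\lambda^*K\lambda|\le\gamma\,\lambda^*P\lambda$.

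The Hermitian matrix $P+\mathrm iK/\gamma$ is therefore positive semidefinite, and its diagonal entries equal $1$. It is thus the Gram matrix of unit vectors $\xi_j+\mathrm i\upsilon_j\in\mathbb C^m$. For $p_j=(\xi_j,\upsilon_j)$, this means that $\langle p_i,p_j\rangle=P_{ij}$ and $\langle p_i,Jp_j\rangle=K_{ij}/\gamma$. This is (13). □

Given any unit vectors $p_1,\dots,p_m\in\mathbb R^{2d}$ and $\beta>0$, we define a problem on $\mathbb R\times\mathbb R^{2d}$. Let $e_0=(1,0)$ and
$$T(x)=e_0+Wx,\qquad W=\begin{bmatrix}1&0\\0&I-\gamma J\end{bmatrix}, \tag{15}$$
$$X_i=\{x:\langle n_i,x\rangle\ge0\},\qquad n_i=\big(1,\ \kappa p_i/\sqrt\beta\big). \tag{16}$$
Since $\langle Wx,x\rangle=\|x\|^2$ and $\|W\|=\kappa$, Assumption 2 holds with $\mu=1$ and $L=\kappa$. Apart from one coordinate, $T$ is a Tikhonov regularization of copies of the planar rotation discussed in Section 1.1 of [6].

**Lemma 6.** *The sets (16) satisfy (4) with $\eta=1+\kappa^2/\beta$. Let $x^k$ solve $\mathrm{VI}(T,X_1\cap\dots\cap X_k)$, and put $V_{ij}=\langle p_i,(I+\gamma J)p_j\rangle$. Then there is $\lambda\in\mathbb R^k_+$ with $T(x^k)=\sum_{j\le k}\lambda_jn_j$ and $\lambda_j\langle n_j,x^k\rangle=0$ for $j\le k$. It satisfies*
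$$\langle n_i,x^k\rangle=\sum_{j\le k}\Big(1+\frac{V_{ij}}\beta\Big)\lambda_j-1\quad(1\le i\le m),\qquad\|x^k\|^2=1-\sum_{j\le k}\lambda_j. \tag{17}$$

*Proof.* Any point $x$ becomes feasible when it is moved along $e_0$ by $\max_i\langle-n_i,x\rangle_+$. Since $\|n_i\|^2=1+\kappa^2/\beta$ for every $i$, this proves (4).

The existence of $\lambda$ is the Karush–Kuhn–Tucker condition for linear constraints. Thus $x^k=W^{-1}(\sum_j\lambda_jn_j-e_0)$. The first formula in (17) follows from $(I-\gamma J)^{-1}=(I+\gamma J)/\kappa^2$.

By complementarity, $0=\langle T(x^k),x^k\rangle=\langle e_0,x^k\rangle+\|x^k\|^2$. As $\langle e_0,x^k\rangle=\sum_j\lambda_j-1$, the second formula follows. □

**Proposition 1.** *Take the vectors of Lemma 5 in (16). For $0\le k\le m$, the multipliers of $x^k$ are*
$$\lambda_j=\frac{\beta\,a_{k-j}(\theta)}{1+\beta c_k}>0\qquad(1\le j\le k). \tag{18}$$
*Moreover:*

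*i) $\|x^k\|^2=1/(1+\beta c_k)$.*

*ii) $\langle n_i,x^k\rangle=0$ for $i\le k$, and $\langle n_i,x^k\rangle=-1/(1+\beta c_k)$ for $i>k$.*

*iii) $\langle T(x^k),x^j\rangle=0$ for $j\ge k$, and for $k<m$,*
$$\|x^{k+1}-x^k\|^2=-\langle T(x^{k+1}),x^k\rangle=\frac\beta{(1+\beta c_k)(1+\beta c_{k+1})}.$$

*Proof.* Define $\lambda$ by (18). Then $1-\sum_j\lambda_j=1/(1+\beta c_k)$. The identity $(1-\zeta)^{\theta-1}(1-\zeta)^{-\theta}=(1-\zeta)^{-1}$ shows that $\sum_{j\le k}U_{ij}a_{k-j}(\theta)=1$ for $i\le k$. For $i>k$ this sum is zero, because $U$ is upper triangular.

By the computation in Lemma 6, the point $W^{-1}(\sum_j\lambda_jn_j-e_0)$ therefore satisfies (ii). It satisfies the Karush–Kuhn–Tucker conditions, so it equals $x^k$, and (i) follows from (17).

Since $T(x^k)$ is a combination of $n_1,\dots,n_k$, item (ii) gives $\langle T(x^k),x^j\rangle=0$ for $j\ge k$. Hence
$$\|x^{k+1}-x^k\|^2=\langle T(x^{k+1})-T(x^k),x^{k+1}-x^k\rangle=-\langle T(x^{k+1}),x^k\rangle.$$
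Only $n_{k+1}$ contributes to the last inner product, and its multiplier is $\beta/(1+\beta c_{k+1})$. □

Take $m=N$ and $\beta=1/c_N$. Then $x^0,\dots,x^N,0$ is a chain with $\|T(0)\|=1$, and
$$\sum_{k<N}\|x^{k+1}-x^k\|^2\ge\frac N{4c_N}\ge\frac7{32}N^{1-\theta}.$$
So Theorem 1 is sharp up to an absolute constant, for every $\kappa>1$.

## 3 The outer approximation method

### 3.1 Statement of the algorithm

**Algorithm 1.**

1) **Initialization:** Set $Y_0=\mathbb R^n$.

2) **Iterative step:** Let $x^k$ be the solution of $\mathrm{VI}(T,Y_k)$. Choose $\omega_k\in\{1,\dots,m\}$ and set $Y_{k+1}=Y_k\cap X_{\omega_k}$.

Any finite subsequence of $\{x^k\}$, followed by $x^*$, is a chain. Also,
$$\mathrm d(x^k,X_{\omega_k})\le\|x^{k+1}-x^k\|. \tag{19}$$

### 3.2 Discussion of the assumptions

We consider two alternative controls.

**Assumption 3.** *Condition (4) holds, and $\omega_k$ is the smallest index maximizing $\mathrm d(x^k,X_i)$.*

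The upper bounds use only the consequence $\mathrm d^2(x^k,X)\le\eta\,\mathrm d^2(x^k,X_{\omega_k})$.

**Assumption 4.** *The $\omega_k$ have a common distribution, and each is independent of the past.*

Under Assumption 4 we impose no regularity on the sets, and we measure infeasibility by
$$\psi(x)=\sum_{i=1}^m\mathbb P(\omega_0=i)\,\mathrm d^2(x,X_i).$$
By monotonicity, the iterates of Algorithm 1 already satisfy $\langle T(y),x^k-y\rangle\le0$ for all $y\in X$. So infeasibility is their only defect.

### 3.3 Convergence analysis for the most violated constraint control

**Theorem 2.**

*a) Under Assumptions 1 and 3, Algorithm 1 satisfies*
$$\|x^k-x^*\|^2\le928\,\kappa^4\eta\,\frac{G^2}{\mu^2}\,k^{-\theta}\qquad\text{for all }k\ge1.$$

*b) Let $L>\mu>0$, $\eta>1$ and $N\ge1$. There is a problem with an affine operator, halfspace constraints and $G>0$, satisfying Assumptions 2 and 3, such that for $0\le k\le N$ the most violated constraint is unique and*
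$$\|x^k-x^*\|^2\ge\frac{G^2}{2\mu^2}\Big(1+\frac{\kappa^2k^\theta}{\eta-1}\Big)^{-1}.$$

*Proof.* For (a), define $h_k$ as in Section 2.1, with $x^*$ as the last point of the chain. Put $E_k=\sup_{j\ge k}h_j$. By Lemma 4(ii), $E_1\le G^2/(2\mu)$. Moreover,
$$h_i\le\langle T(x^*),x^*-x^i\rangle\le\langle T(x^*),\Pi_X(x^i)-x^i\rangle\le G\sqrt\eta\,\|x^{i+1}-x^i\|, \tag{20}$$
using Lemma 4(ii) in the first inequality, (1) in the second, and Assumption 3 with (19) in the third.

Apply Theorem 1 to the chain $x^k,\dots,x^{2k},x^*$. Since $(k+1)^{1-\theta}\le2k^{1-\theta}$, some $i$ with $k\le i<2k$ satisfies
$$\|x^{i+1}-x^i\|^2\le\frac{58}\mu E_kk^{-\theta}.$$
Lemma 4(iii) gives $E_{2k}\le\kappa^2h_i$. With (20), we obtain
$$E_{2k}^2\le AE_kk^{-\theta},\qquad A=58\kappa^4\eta G^2/\mu.$$
Lemmas 2 and 4(ii) now give $\|x^k-x^*\|^2\le2E_k/\mu\le16Ak^{-\theta}/\mu$, which proves (a).

For (b), use Proposition 1 with $\beta=\kappa^2/(\eta-1)$ and $m>N$. Then $x^*=x^m$. As $m\to\infty$ we have $\|x^m\|\to0$, and hence $G\to\|T(0)\|=1$. The norms
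$$\|x^k\|^2=\frac1{1+\beta c_k}\ge\frac78\cdot\frac1{1+\beta k^\theta}$$
do not depend on $m$. So for large $m$ the claimed inequality holds strictly for all $k\le N$. By Proposition 1(ii), the constraints $k+1,\dots,m$ are equally violated at $x^k$, and Algorithm 1 generates exactly these points.

To remove the ties, replace $X_i$ by $\{x:\langle n_i,x\rangle\ge-i\varepsilon\}$. Condition (4) is unaffected. The multipliers which make the first $k$ constraints active solve a linear system, which is nonsingular by Lemma 5. They depend continuously on $\varepsilon$, so they remain positive for small $\varepsilon>0$. The strict inequalities above also persist. The value $\langle n_i,x^k\rangle=\sum_j\lambda_j-1<0$ is still the same for all $i>k$. So for small $\varepsilon$, constraint $k+1$ is the unique most violated one. □

The dimension in Theorem 2(b) exceeds the number of iterations. We show next that slow convergence also occurs in small dimension.

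**Theorem 3.** *For every $\kappa>1$ there is a problem in dimension $n=O(\kappa^3)$, with an affine operator and halfspace constraints, satisfying Assumptions 2 and 3 with $L/\mu=\kappa$ and $\eta=1+\kappa^2$, for which Algorithm 1 gives*
$$\|x^k-x^*\|\ge\tfrac14\|x^0-x^*\|>0\qquad\text{for all }k\le2^\kappa.$$

*Proof.* Let $m=\lceil49^{1/\theta}\rceil$ and $\delta=10^{-5}$. Note that $m>2^\kappa$ and $\ln m=O(\kappa)$.

*Construction.* We first modify the vectors $p_i=(\xi_i,\upsilon_i)$ of Lemma 5 so that each constraint favors its successor. With $e_1,\dots,e_{m+1}$ orthonormal, put
$$\xi_i'=\big(\sqrt{1-2\delta}\,\xi_i,\ \sqrt\delta\,(e_i-e_{i+1})\big),\qquad\upsilon_i'=\big(\sqrt{1-2\delta}\,\upsilon_i,\ 0\big).$$
The vectors $p_i'=(\xi_i',\upsilon_i')$ have norm $1$. The matrix $U'_{ij}=\langle p_i',(I+\gamma J)p_j'\rangle$ differs from $U$ by at most $3\delta$ in each entry. Below the diagonal,
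$$U'_{j+1,j}=-\delta,\qquad U'_{ij}=0\quad\text{for }i>j+1. \tag{21}$$

Apply Lemma 3 to the $2m$ vectors $\xi_i',\upsilon_i'$, with $\varepsilon=\delta/(90\kappa)$. This gives a linear map $R$ into $\mathbb R^d$ with $d=O(\kappa^3)$. Let $\tilde p_i$ be the normalization of $(R\xi_i',R\upsilon_i')$, and let $V_{ij}=\langle\tilde p_i,(I+\gamma J)\tilde p_j\rangle$.

Applying $R$ changes each entry of $U'$ by at most $2(1+\gamma)\varepsilon\le4\kappa\varepsilon$. Normalization then divides entries of modulus at most $2$ by numbers in $[1-2\varepsilon,1+2\varepsilon]$, which changes them by at most $5\varepsilon$. Thus
$$|V_{ij}-U'_{ij}|\le\delta/10,\qquad|V_{ij}-U_{ij}|\le10^{-4}. \tag{22}$$
Consider the problem (15)–(16) with the vectors $\tilde p_i$ and $\beta=1$. Its dimension is $2d+1$, and $\eta=1+\kappa^2$.

*Stability of the multipliers.* Fix $1\le k\le m$. Let $\tilde x^k$ be the solution for the first $k$ constraints, with multipliers $\tilde\lambda$. Let $\lambda$ be given by (18) with $\beta=1$, and put $\Delta=\tilde\lambda-\lambda$. By (17), both multiplier vectors have $\ell^1$-norm at most $1$.

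Let $H$ and $\tilde H$ be the $k\times k$ matrices with entries $1+U_{ij}$ and $1+V_{ij}$. Then $H\lambda=\mathbf 1$, while $\tilde H\tilde\lambda-\mathbf 1$ is nonnegative and orthogonal to $\tilde\lambda$. Hence $\langle\Delta,\tilde H\tilde\lambda-H\lambda\rangle\le0$. By Lemma 5 and (22),
$$\Big(\sum_j\Delta_j\Big)^2+\frac12\|\Delta\|^2\le\langle\Delta,H\Delta\rangle\le\langle\Delta,(H-\tilde H)\tilde\lambda\rangle\le2\cdot10^{-4}.$$
In view of (17) and (18), both $\tilde\lambda_k$ and $\|\tilde x^k\|^2$ are within $0.02$ of $1/(1+c_k)$.

For $k\le2^\kappa\le2^{1/\theta}$, Lemma 1 gives $c_k\le16/7$. It also gives $c_m\ge49$. Therefore
$$\tilde\lambda_k\ge\tfrac14,\quad\|\tilde x^k\|\ge\tfrac12\qquad(1\le k\le2^\kappa),\qquad\qquad\|x^*\|=\|\tilde x^m\|\le\tfrac15. \tag{23}$$

*The run of the algorithm.* At $x^0=-e_0$ all constraints are equally violated, so the first one is selected. Suppose that the first $k\le2^\kappa$ constraints have been selected. By (17) and (21)–(23),
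$$\langle n_{k+1},\tilde x^k\rangle\le-\|\tilde x^k\|^2-\frac\delta4+\frac\delta{10},\qquad\langle n_i,\tilde x^k\rangle\ge-\|\tilde x^k\|^2-\frac\delta{10}\quad(i>k+1).$$
The normals have equal length, so constraint $k+1$ is the unique most violated one. By induction, $x^k=\tilde x^k$ for $1\le k\le2^\kappa$. Finally, (23) gives $\|x^k-x^*\|\ge3/10$, while $4/5\le\|x^0-x^*\|\le6/5$. □

### 3.4 Convergence analysis for the random control

**Theorem 4.**

*a) Under Assumptions 1 and 4, Algorithm 1 satisfies*
$$\frac1N\sum_{k=1}^N\mathbb E[\psi(x^k)]\le30\,\frac{G^2}{\mu^2}N^{-\theta}\qquad\text{for all }N\ge1.$$

*b) Let $L>\mu>0$ and $N\ge1$. There are an affine operator satisfying Assumption 2 and $2N$ polytopes, with $G>0$, such that under uniform sampling every realization of Algorithm 1 satisfies*
$$\psi(x^k)\ge\frac1{80}\,\frac{G^2}{\mu^2}N^{-\theta}\qquad\text{for all }1\le k\le N.$$

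*Proof.* Since $\omega_k$ is independent of $x^k$, (19) gives $\mathbb E[\psi(x^k)]\le\mathbb E\|x^{k+1}-x^k\|^2$. Item (a) follows from Theorem 1, applied to the chain $x^1,\dots,x^{N+1},x^*$.

For (b), denote by $\bar x^0,\dots,\bar x^{N+1}$ the points of Proposition 1 with $m=N+1$ and $\beta=1/c_{N+1}$. Put
$$y^k=\tfrac12(\bar x^k+\bar x^{k+1})\quad(1\le k\le N),\qquad\delta=\tfrac14\sqrt\beta.$$
As $T$ is affine, Proposition 1(iii) gives
$$\langle T(y^k),y^j\rangle=0\quad(j>k),\qquad\langle T(y^k),y^k\rangle=-\tfrac14\|\bar x^{k+1}-\bar x^k\|^2\le-\delta^2. \tag{24}$$

Add one coordinate, with unit vector $e_S$, for each $S\subset\{1,\dots,2N\}$ with $1\le|S|\le N$. Extend the operator by $\hat T(x,u)=(T(x),u)$, which preserves $\mu$ and $L$. Define
$$q_S=(y^{|S|},\delta e_S),\qquad X_i=\operatorname{conv}\big(\{0\}\cup\{q_S:i\in S\}\big)\quad(1\le i\le2N).$$
The $q_S$ are linearly independent, so the $X_i$ are faces of one simplex. Consequently,
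$$\bigcap_{i\in S}X_i=\operatorname{conv}\big(\{0\}\cup\{q_{S'}:S'\supset S\}\big). \tag{25}$$
For the same reason $X=\{0\}$, so $x^*=0$ and $G=1$.

By (24), $\langle\hat T(q_S),q_S\rangle\le0$, and $\langle\hat T(q_S),q_{S'}\rangle=0$ whenever $S'\supsetneq S$. Hence $q_S$ solves the variational inequality on the set (25).

For $1\le k\le N$, the iterate is therefore $x^k=q_S$, with $S=\{\omega_0,\dots,\omega_{k-1}\}$. If $i\notin S$, the $e_S$-coordinate vanishes on $X_i$, so $\mathrm d(x^k,X_i)\ge\delta$. At least half of the indices lie outside $S$. By Lemma 1,
$$\psi(x^k)\ge\frac{\delta^2}2=\frac1{32\,c_{N+1}}\ge\frac1{80}N^{-\theta}.\qquad\square$$

The dimension in (b) grows with $N$, as it must in view of the dimension-dependent bounds of [13]. No uniform regularity constant is claimed for this example.

## 4 The inner approximation method

In this section $X$ is compact, with diameter $D_X$. We measure the error at $x\in X$ by
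$$\operatorname{gap}(x)=\max_{y\in X}\langle T(x),x-y\rangle,$$
which is at least $\mu\|x-x^*\|^2$.

### 4.1 Statement of the algorithm

The auxiliary linear program which serves in [6] to identify a solution is used here to generate points.

**Algorithm 2.**

1) **Initialization:** Choose $x^0\in X$ and set $C_0=\{x^0\}$.

2) **Iterative step:** Choose $s^k\in\operatorname{argmin}_{y\in X}\langle T(x^k),y\rangle$. Set $C_{k+1}=\operatorname{conv}(C_k\cup\{s^k\})$, and let $x^{k+1}$ be the solution of $\mathrm{VI}(T,C_{k+1})$.

### 4.2 Convergence analysis

**Theorem 5.**

*a) Under Assumption 2, Algorithm 2 satisfies*
$$\min_{1\le j\le k}\operatorname{gap}(x^j)\le232\,\kappa^2\mu D_X^2\,k^{-\theta}\qquad\text{for all }k\ge1.$$

*b) Let $L>\mu>0$ and $N\ge1$. There are a linear operator satisfying Assumption 2, a polytope with $D_X>0$, and a run of Algorithm 2 such that $\operatorname{gap}(x^k)\ge\frac1{10}\mu D_X^2k^{-\theta}$ for $1\le k\le N$.*

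*Proof.* For $y\in X$, the optimality of $x^{i+1}$ and of $s^i$ gives
$$\langle T(x^{i+1}),x^{i+1}-y\rangle\le\langle T(x^{i+1}),s^i-y\rangle\le\langle T(x^{i+1})-T(x^i),s^i-y\rangle.$$
Hence
$$\operatorname{gap}(x^{i+1})\le LD_X\|x^{i+1}-x^i\|. \tag{26}$$

Let $E_k$ be the minimum in (a), attained at the index $j$. The reversed sequence $x^{j+k},\dots,x^j$ is a chain. By Lemma 4(ii), all its quantities $h$ are at most $\operatorname{gap}(x^j)=E_k$. By Theorem 1, some $i$ with $j\le i<j+k$ satisfies $\|x^{i+1}-x^i\|^2\le29E_kk^{-\theta}/\mu$.

Since $i+1\le2k$, (26) gives $E_{2k}^2\le AE_kk^{-\theta}$ with $A=29L^2D_X^2/\mu$. It also gives $E_1\le LD_X^2\le4A$. Lemma 2 proves (a).

For (b), take the vectors of Lemma 5 with $m=N+2$. Let $T=I+\gamma J$ and $X=\operatorname{conv}\{p_1,\dots,p_m\}$, so that $D_X\le2$. Put
$$q_k=\frac1{c_k}\sum_{j\le k}a_{k-j}(\theta)\,p_j.$$
As in Proposition 1, $\langle T(q_k),p_i\rangle$ equals $1/c_k$ for $i\le k$ and $0$ for $i>k$. Thus $q_k$ solves the variational inequality on $\operatorname{conv}\{p_1,\dots,p_k\}$. For $k<m$, the point $p_{k+1}$ solves the linear program, and $\operatorname{gap}(q_k)=1/c_k$.

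So $x^k=q_{k+1}$ is a run of Algorithm 2, and Lemma 1 gives $\operatorname{gap}(x^k)\ge\frac7{16}k^{-\theta}$. □

## 5 Comparison with the approximate projection method

The estimates in this section follow the standard arguments of [6, 7, 16], and we claim no novelty for them. We include them because the comparison requires explicit dependence on $\kappa$.

### 5.1 Statement of the algorithm

**Algorithm 3.**

1) **Initialization:** Choose $x^0\in\mathbb R^n$. Set $k_0=8\kappa^2$ and $\alpha_k=2/(\mu(k+k_0))$.

2) **Iterative step:** Choose $\omega_k$, and let $Z_k$ be either $X_{\omega_k}$ or $X_{\omega_0}\cap\dots\cap X_{\omega_k}$. Define
$$x^{k+1}=\Pi_{Z_k}\big(x^k-\alpha_kF(v^k,x^k)\big).$$

The first choice of $Z_k$ gives method (3).

**Assumption 5.** *Conditionally on the past, $F(v^k,x^k)$ has mean $T(x^k)$, and $\|F(v^k,x^k)-T(x^k)\|^2$ has mean at most $\sigma^2$.*

### 5.2 Convergence analysis

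**Proposition 2.** *Let Assumptions 2 and 5 hold, and let $\{x^k\}$ be generated by Algorithm 3.*

*a) Under Assumption 3,*
$$\mathbb E\|x^k-x^*\|^2\le\frac1{k+k_0}\max\Big\{k_0\|x^0-x^*\|^2,\ \frac{24\eta G^2+8\sigma^2}{\mu^2}\Big\}.$$

*b) Under Assumption 4, let $\hat x^N$ be the average of $x^0,\dots,x^{N-1}$ with weights proportional to $k+k_0-1$. Put $R^2=\max\{\|x^0-x^*\|^2,(6G^2+2\sigma^2)/\mu^2\}$. Then, for every $y\in X$,*
$$\mathbb E[\psi(\hat x^N)]\le\frac{4R^2}N,\qquad\mathbb E\langle T(y),\hat x^N-y\rangle\le\frac{L^2\big(4\|x^0-y\|^2+12R^2\big)}{\mu N}.$$

*Proof.* Write $g^k=F(v^k,x^k)$, $s=k+k_0$ and $r_k=\mathbb E\|x^k-x^*\|^2$. For $y\in X$, the projection inequality gives
$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2\alpha_k\langle g^k,x^{k+1}-y\rangle-\|x^{k+1}-x^k\|^2.$$
By Young's inequality and $x^{k+1}\in X_{\omega_k}$,
$$\|x^{k+1}-y\|^2\le\|x^k-y\|^2-2\alpha_k\langle g^k,x^k-y\rangle+2\alpha_k^2\|g^k\|^2-\tfrac12\mathrm d^2(x^k,X_{\omega_k}). \tag{27}$$
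We also have $\mathbb E\|g^k\|^2\le2L^2r_k+2G^2+\sigma^2$ and $4L^2\alpha_k\le\mu$.

For (a), take $y=x^*$ in (27). Use $\langle T(x),x-x^*\rangle\ge\mu\|x-x^*\|^2-G\,\mathrm d(x,X)$, together with $2\alpha_kGu-u^2/(2\eta)\le2\eta\alpha_k^2G^2$ for $u=\mathrm d(x^k,X)$. This gives
$$r_{k+1}\le\Big(1-\frac2s\Big)r_k+\frac{24\eta G^2+8\sigma^2}{\mu^2s^2}.$$
Since $(s-1)/s^2\le1/(s+1)$, item (a) follows by induction.

For (b), use instead $\langle T(x),x-x^*\rangle\ge\frac34\mu\|x-x^*\|^2-G^2/\mu$ and $\alpha_k\le1/(4\mu)$. Then (27) gives
$$r_{k+1}\le\Big(1-\frac1s\Big)r_k+\frac{R^2}s-\frac12\mathbb E[\psi(x^k)].$$
Hence $r_k\le R^2$ for all $k$. Multiplying by $s$ and summing gives $\sum_{k<N}s\,\mathbb E[\psi(x^k)]\le2(k_0+N)R^2$. The weights $s-1$ add up to at least $N(k_0+N)/2$, and $\psi$ is convex. This proves the first bound.

It follows also that $\mathbb E\|g^k\|^2\le3L^2R^2$. Put $u_k=\mathbb E\|x^k-y\|^2$. By (27) and strong monotonicity,
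$$(s-1)\,\mathbb E\langle T(y),x^k-y\rangle\le\frac\mu4\big[(s-1)(s-2)u_k-s(s-1)u_{k+1}\big]+\frac{6L^2R^2}\mu.$$
Summing over $k<N$ and dividing by the total weight proves the second bound. □

Consider the problem of Theorem 3, and start Algorithm 3 at the same point $x^0$ as Algorithm 1. Since $T(x^0)=0$, we have $G\le L\|x^0-x^*\|$. Also $\eta\le2\kappa^2$. Proposition 2(a) therefore gives
$$\mathbb E\|x^k-x^*\|^2\le\frac{48\kappa^4\|x^0-x^*\|^2+8\sigma^2/\mu^2}k.$$
Even with noise of size $\sigma=L\|x^0-x^*\|$, method (3) reaches in $O(\kappa^4)$ halfspace projections a mean squared accuracy which Algorithm 1 has not reached after $2^\kappa$ exact subproblems. Under random control, Proposition 2(b) and Theorem 4(b) give the corresponding separation between $N^{-1}$ and $N^{-\theta}$.

Proposition 2 holds for both choices of $Z_k$. Storing the constraints is therefore harmless, and the loss in Algorithm 1 comes from solving each relaxed problem exactly.

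## References

[1] Burachik, R.S., Lopes, J.O. and Svaiter, B.F., 2005. "An outer approximation method for the variational inequality problem", SIAM Journal on Control and Optimization, Vol. 43, pp. 2071-2088.

[2] Calafiore, G. and Campi, M.C., 2005. "Uncertain convex programs: randomized solutions and confidence levels", Mathematical Programming, Vol. 102, pp. 25-46.

[3] Chakraborty, A. and Nedić, A., 2025. "Randomized feasibility-update algorithms for stochastic variational inequality problems", arXiv:2509.12613.

[4] Fang, S.-C., Wu, S.-Y. and Birbil, Ş.İ., 2007. "Solving variational inequalities defined on a domain with infinitely many linear constraints", Computational Optimization and Applications, Vol. 37, pp. 67-81.

[5] Feischl, M., 2022. "Inf-sup stability implies quasi-orthogonality", Mathematics of Computation, Vol. 91, pp. 2059-2094.

[6] Iusem, A.N., Jofré, A. and Thompson, P., 2014. "Approximate projection methods for monotone stochastic variational inequalities", preprint.

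[7] Iusem, A.N., Jofré, A. and Thompson, P., 2019. "Incremental constraint projection methods for monotone stochastic variational inequalities", Mathematics of Operations Research, Vol. 44, pp. 236-263.

[8] Jaggi, M., 2013. "Revisiting Frank-Wolfe: projection-free sparse convex optimization", Proceedings of the 30th International Conference on Machine Learning, pp. 427-435.

[9] Johnson, W.B. and Lindenstrauss, J., 1984. "Extensions of Lipschitz mappings into a Hilbert space", Contemporary Mathematics, Vol. 26, pp. 189-206.

[10] Lauer, F., 2023. "Margin theory for the scenario-based approach to robust optimization in high dimension", arXiv:2303.03891.

[11] Lawphongpanich, S. and Hearn, D.W., 1984. "Simplicial decomposition of the asymmetric traffic assignment problem", Transportation Research Part B, Vol. 18, pp. 123-133.

[12] Nesterov, Y., 2004. "Introductory Lectures on Convex Optimization: A Basic Course", Kluwer, Boston.

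[13] Paccagnan, D. and Campi, M.C., 2019. "The scenario approach meets uncertain variational inequalities and game theory", arXiv:1903.06762.

[14] Shalev-Shwartz, S., Shamir, O., Srebro, N. and Sridharan, K., 2010. "Learnability, stability and uniform convergence", Journal of Machine Learning Research, Vol. 11, pp. 2635-2670.

[15] Tatarenko, T. and Hacker, L.W., 2026. "Tikhonov regularization for monotone v-GNE problems with non-linear constraints", arXiv:2611.36188.

[16] Wang, M. and Bertsekas, D.P., 2015. "Incremental constraint projection methods for variational inequalities", Mathematical Programming, Vol. 150, pp. 321-363.

[17] Zames, G. and Falb, P.L., 1968. "Stability conditions for systems with monotone and slope-restricted nonlinearities", SIAM Journal on Control, Vol. 6, pp. 89-108.

[18] Zhang, B.H. and Sandholm, T., 2024. "Exponential lower bounds on the double oracle algorithm in zero-sum games", Proceedings of the 33rd International Joint Conference on Artificial Intelligence.
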